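# Kernel Bandits with Many Exchangeable Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy evaluations are needed to optimise a permutation-invariant function of $M$ agents, each acting in $[0,1]^d$. Existing guarantees for group-averaged kernels gain a power of $M!$, but they fix the dimension and leave open whether invariance removes the exponential cost of a large population. We answer this question with bounds that are uniform in $M$. For the squared exponential kernel, the minimax sample complexity at accuracy $\varepsilon$ is $M^{d/2}\varepsilon^{-2-o(1)}$, up to a factor $\log M$, and we find the exact worst-case constant in the subpolynomial term. For a product of Matérn kernels with smoothness $\nu>1$, it is polynomial in $M$, with the accuracy exponent of a single agent. For the isotropic Matérn kernel, we determine its logarithm to first order for every $M$. There the cost is quasi-polynomial, and adding agents can reduce it.

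## 1 Introduction

Averaging a kernel over a symmetry group is a standard way to encode invariance in Bayesian optimisation. Its benefit is well understood when the dimension is fixed and the number of samples grows. For permutations, however, the dimension grows with the group. Each new agent strengthens the symmetry and enlarges the search space, and fixed-dimension results do not say which effect prevails.

We consider a controller that chooses continuous actions for $M$ interchangeable agents and observes a noisy joint payoff. An example is the placement of identical sensors, where relabelling the sensors changes nothing. With a unit lengthscale and no invariance, the controller needs $e^{\Omega(M)}$ evaluations even at constant accuracy. This leads to our question:

*Does permutation invariance alone make kernel bandits tractable in the number of agents?*

> **Contribution 1:** For squared exponential and product Matérn kernels, it does. The sample complexity is polynomial in $M$, with the same exponent of $1/\varepsilon$ as for one agent.

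> **Contribution 2:** For the isotropic Matérn kernel, we give matching bounds for every $M$. They rule out any bound polynomial in both $M$ and $1/\varepsilon$.

> **Contribution 3:** We show that the symmetrised kernel is negligible unless almost all agents gather around one representative action. This reduction drives all three upper bounds.

## 2 Related Work

**Invariant kernels.** The closest work is Brown et al. (2024), who bound the information gain and sample complexity of group-averaged kernels in fixed dimension. Bietti et al. (2021) and Tahmasebi & Jegelka (2023) show that a finite group $G$ asymptotically multiplies the sample size in regression by $|G|$. For the full permutation group, Bietti et al. note that their bound approaches this gain slowly. Mei et al. (2021) let the dimension grow, for groups such as translations. Dorn et al. (2026) treat free group actions, whereas our rates are governed by points with large stabilisers. To our knowledge, no bound polynomial in $M$ was known for the kernels below.

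**Symmetric approximation.** Weimar (2012) studies the tractability of symmetric tensor-product problems with noiseless linear information. Bachmayr et al. (2024) count partitions to obtain approximation rates for symmetric functions, and we count in the same way. Expanding around a state shared by most particles goes back to Bogoliubov (1947).

**Kernel bandits.** Our sampling rule is from Vakili et al. (2021a), and the finite-rank bound on information gain is from Vakili et al. (2021b). Scarlett et al. (2017) prove lower bounds in fixed dimension. Ma & Scarlett (2026) prove a regret lower bound in terms of information gain for general kernels. Lemma A.2 is a statement of the same kind, which we prove with explicit constants.

## 3 Problem Statement

A configuration of $M\ge2$ agents is a point $x=(x_1,\dots,x_M)$ of $\mathcal X=([0,1]^d)^M$. A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The sample complexity $n^\star$ is the smallest budget with which an adaptive algorithm can output $\hat x$ satisfying $f(\hat x)\ge\max f-\varepsilon$ with probability at least $2/3$, for every admissible $f$.

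Let $1/S$ have the Gamma distribution with shape and rate $\nu>0$. Then $\kappa_\nu(r)=\mathbb E\,e^{-Sr^2/2}$ is the Matérn function of smoothness $\nu$, and $\mathbb P(S\ge s)\asymp s^{-\nu}$ for $s\ge1$. We consider
$$k_{\rm SE}=e^{-\|x-x'\|^2/(2\ell^2)},\qquad k_{\rm iso}=\kappa_\nu\Big(\frac{\|x-x'\|}{\ell}\Big),\qquad k_{\rm prod}=\prod_{i=1}^M\kappa_\nu\Big(\frac{\|x_i-x_i'\|}{\ell}\Big).$$
Averaging over permutations is an orthogonal projection $\Pi$ in the reproducing kernel Hilbert space (RKHS) of each kernel $k$. Its range consists of the invariant functions and has kernel
$$\bar k(x,x')=\frac1{M!}\sum_{\pi}k(x,\pi x').$$

**Assumptions on the objective.** We allow any lengthscale between the unit scale and the dimension-adjusted scale recommended by Hvarfner et al. (2024).

**Assumption 3.1.** The function $f$ is permutation invariant and $\|f\|_k\le1$. Moreover, $1\le\ell\le\sqrt M$ and $\varepsilon\le\sigma$.

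A norm bound $B$ is covered by dividing $\varepsilon$ and $\sigma$ by $B$. We write
$$L=\log(1/\varepsilon^2),\qquad V=(M/\ell^2)^{d/2}.$$
Constants $c,C$ and implied constants depend only on $d$ and $\nu$, and $\varepsilon$ is below a threshold depending only on them. Every $o(1)$ refers to $\varepsilon\to0$ and is **uniform in $M$, $\ell$ and $\sigma$**.

*Table 1. Sample complexity for $\ell=\sigma=1$, omitting factors of $\log M$. The quantity $\Gamma$ is defined in Theorem 4.2.*

| Kernel | Without invariance | With invariance |
|---|---|---|
| Squared exponential | $e^{\Omega(M)}$ | $M^{d/2}\varepsilon^{-2-o(1)}$ |
| Isotropic Matérn | $e^{\Omega(M)}$ | $M^{d/2}\varepsilon^{-2}e^{(1+o(1))d\Gamma/(2\nu)}$ |
| Product Matérn, $\nu>1$ | $e^{\Omega(M)}$ | at most $M^{d/2+1}\varepsilon^{-2-d/\nu-o(1)}$ |

## 4 Proposed Algorithm

We run maximum variance reduction (Vakili et al., 2021a) on a net in the metric of $\bar k$. Let $\Phi$ be a feature map for $\bar k$ and set $\delta=\varepsilon/12$. Two quantities govern the cost:

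- $W$ is the least dimension of a subspace within distance $\delta$ of every $\Phi(x)$.
- $Q$ is the least number of sets of diameter at most $4\delta$ that cover $\Phi(\mathcal X)$.

After $n$ queries, let $G_n$ be the Gram matrix, $Y_n$ the observations, and $\bar k_n(x)$ the vector of kernel values between $x$ and the queries. With $w(x)=(G_n+\tau^2I)^{-1}\bar k_n(x)$, the posterior mean and variance are
$$\mu_n(x)=w(x)^\top Y_n,\qquad v_n(x)=\bar k(x,x)-w(x)^\top\bar k_n(x).$$

**Algorithm 1**

1. Choose one configuration from each of the $Q$ sets, forming $\mathcal Z$.
2. Set $\tau^2=2\sigma^2\log(6Q)$ and $n=\lceil 8W\tau^2\delta^{-2}\log(1/\delta)\rceil$.
3. For $n$ rounds, query a point of $\mathcal Z$ with the largest posterior variance.
4. Return a maximiser of $\mu_n$ over $\mathcal Z$.

Algorithm 1 attains each upper bound below. The lower bounds hold for all algorithms.

**Theorem 4.1.** *Let Assumption 3.1 hold with $k=k_{\rm SE}$. Put*
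$$\Lambda=\Big(\frac L{\log L}\Big)^{\frac d{d+1}},\qquad c_d=(d+1)\,\zeta(d+1)^{\frac1{d+1}}\Big(1+\frac1d\Big)^{\frac d{d+1}},$$
*where $\zeta$ is the Riemann zeta function. Then*
$$cV\frac{\sigma^2}{\varepsilon^2}\le n^\star\le V\log(2V)\frac{\sigma^2}{\varepsilon^2}\,e^{(c_d+o(1))\Lambda}.$$
*The constant $c_d$ is optimal: for $\ell=1$ and a suitable $M=M(\varepsilon)$, we have $n^\star\ge V\sigma^2\varepsilon^{-2}e^{(c_d-o(1))\Lambda}$.*

**Theorem 4.2.** *Let Assumption 3.1 hold with $k=k_{\rm iso}$. Put*
$$\Gamma=\max_{j\in\{0,\dots,M-1\}}\big\{(j+1)(L-j\log M)-2\nu j\log\ell\big\}.$$
*Then*
$$V\frac{\sigma^2}{\varepsilon^2}\exp\Big[\Big(\frac d{2\nu}-\frac C{\log L}\Big)\Gamma\Big]\le n^\star\le V\log(2V)\frac{\sigma^2}{\varepsilon^2}\exp\Big[\Big(\frac d{2\nu}+\frac C{\log L}\Big)\Gamma\Big].$$

**Theorem 4.3.** *Let Assumption 3.1 hold with $k=k_{\rm prod}$, $\nu>1$ and $\ell=1$. Then*
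$$c\,\frac{\sigma^2}{\varepsilon^2}\max\{M^{d/2},\varepsilon^{-d/\nu}\}\le n^\star\le\sigma^2M^{d/2+1}(\log M)\,\varepsilon^{-2-d/\nu-o(1)}.$$

*Proof sketch.* Complete proofs are in Appendix A. The diagonal of a symmetrised product kernel is a normalised permanent. We bound it by a functional of the empirical distribution of actions, and this functional is tiny unless nearly all agents are close to one representative agent. Locating that agent to accuracy $\ell/\sqrt M$ accounts for $V$. The fluctuations around it are indexed by multisets, whose number is bounded independently of $M$.

The isotropic Matérn kernel also contains very fine scales. At those scales, $j$ agents can leave the group. This adds $jd$ dimensions but multiplies the squared amplitude by about $M^{-j}$. The quantity $\Gamma$ optimises this trade-off. ∎

The proofs also bound the maximum information gain $\gamma_T=\max\frac12\log\det(I+G_T)$. Apply inequality (1) below with $\tau=1$, taking $\varepsilon=T^{-1/2}$ and $\varepsilon=T^{-\nu/(2\nu+d)}$ respectively. Uniformly in $M$, this gives
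$$\gamma_T(\bar k_{\rm SE})\le V\exp\Big[(c_d+o(1))\Big(\frac{\log T}{\log\log T}\Big)^{\frac d{d+1}}\Big],\qquad\gamma_T(\bar k_{\rm prod})\le M^{d/2}\,T^{\frac d{2\nu+d}+o(1)}.$$

## 5 Examples

We take $\sigma=1$ throughout this section.

### 5.1 Varying the Population

Consider the isotropic Matérn kernel with $\ell=1$.

**Few agents.** For fixed $M$, we have $\Gamma\sim ML$. This recovers the classical rate $\varepsilon^{-2-Md/\nu+o(1)}$.

**Logarithmically many agents.** Since $M\ge j+1$,
$$\Gamma\le\max_{j\ge0}\,(j+1)\big(L-j\log(j+1)\big)\sim\frac{L^2}{4\log L}.$$
This value is attained asymptotically at $M\sim L/(2\log L)$. There
$$\log n^\star\sim\frac{dL^2}{8\nu\log L},$$
so no bound polynomial in $M$ and $1/\varepsilon$ exists.

**Polynomially many agents.** If $M=\varepsilon^{-a}$ with $a>0$, the exponent of $1/\varepsilon$ in $n^\star$ is
$$2+\frac{ad}2+\frac d\nu\max_{j\ge0}\,(j+1)\Big(1-\frac{aj}2\Big).$$
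For $d=1$ and $\nu=5/2$, it equals $4.25$, $2.85$ and $3.4$ at $a=0.1$, $0.5$ and $2$. Thus the sample complexity is not monotone in $M$.

### 5.2 Scaling the Lengthscale

If $\ell=\sqrt M$, then $V=1$, and Theorems 4.1 and 4.2 bound $n^\star$ independently of $M$. For the squared exponential kernel, the $O(\gamma_T\sqrt T)$ regret bound of Chowdhury & Gopalan (2017), at fixed confidence, becomes $T^{1/2+o(1)}$ for every population size.

## 6 Conclusion

Permutation invariance removes the exponential dependence on the number of agents for all three kernels. The remaining cost is polynomial for the two product kernels and quasi-polynomial for the isotropic Matérn kernel.

Our results have three limitations. They count evaluations and make no claim about running time. Theorem 4.3 does not determine the exact power of $M$. Finally, part of the gain arises because invariant functions of unit norm are small on widely dispersed configurations. An objective that is large there has a large norm $B$, which enters through $L=\log(B^2/\varepsilon^2)$. Permutations acting on graphs are a natural next case.

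## Impact Statement

This work is theoretical, and we foresee no direct societal risk from it.

## A Proofs of Theorems 4.1–4.3

Two lemmas reduce the theorems to geometry. The upper bounds follow from Lemma A.1 and the estimates of $W$ and $Q$ in Sections A.3–A.5. The lower bounds follow from Lemma A.2 and Section A.6.

**Lemma A.1.** *Algorithm 1 succeeds with probability at least $2/3$. Hence $n^\star\le C\sigma^2\varepsilon^{-2}LW\log(2Q)$.*

*Proof.* Project the features onto the subspace defining $W$ and onto its complement. This splits $G_n$ into two positive semidefinite matrices. One has rank at most $W$ and trace at most $n$, and the other has trace at most $n\delta^2$. Therefore, for any $n$ points and any $\tau>0$,
$$\log\det(I+G_n/\tau^2)\le W\log\Big(1+\frac n{W\tau^2}\Big)+\frac{n\delta^2}{\tau^2}.\tag{1}$$
For our choice of $n$, the right side is at most $2n\delta^2/\tau^2$.

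Let $v=\max_{\mathcal Z}v_n$. Every query had variance at least $v$ when it was chosen, so the left side of (1) is at least $n\log(1+v/\tau^2)$. Since $2\delta^2\le\tau^2$, we obtain $v\le4\delta^2$.

For the queried points $x^{(t)}$, direct expansion gives
$$v_n(x)=\Big\|\Phi(x)-\sum_tw_t(x)\Phi(x^{(t)})\Big\|^2+\tau^2\|w(x)\|^2.$$
The queries do not depend on the observations. So, for $x\in\mathcal Z$, the estimate $\mu_n(x)$ has bias at most $2\delta$ and Gaussian noise with standard deviation at most $2\delta\sigma/\tau$. A union bound gives $|\mu_n-f|\le4\delta$ on $\mathcal Z$ with probability at least $2/3$. Since $\max_{\mathcal Z}f\ge\max f-4\delta$, the output is $12\delta$-optimal. ∎

**Lemma A.2.** *Suppose that, for some probability measure on $\mathcal X$, the operator $\Sigma'=\mathbb E[\Phi\otimes\Phi]$ has $N\ge48$ eigenvalues of at least $\lambda=16\varepsilon^2/N$. Then $n^\star\ge N\sigma^2/(36\varepsilon^2)$. In particular, this holds if $N\ge48$ points have Gram matrix $\succeq16\varepsilon^2I$.*

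*Proof.* We use the optimal design argument of Kiefer & Wolfowitz (1960). By compactness, some probability measure $\xi$ maximises $\log\det(I+\Sigma/\lambda)$, where $\Sigma=\mathbb E_\xi[\Phi\otimes\Phi]$. Put $A=(\Sigma+\lambda)^{-1}$ and $D=\operatorname{tr}(\Sigma A)$.

Differentiating towards a point mass gives $\langle\Phi(x),A\Phi(x)\rangle\le D$ for all $x$. The $\xi$-average of the left side is $D$, so equality holds $\xi$-almost everywhere. Moreover,
$$\frac N2\le\operatorname{tr}\big[(\Sigma+\Sigma')(\Sigma+\Sigma'+\lambda)^{-1}\big]\le\operatorname{tr}\big[(\Sigma+\Sigma')A\big]\le2D.$$

Draw $z\sim\xi$ and set $f_z(x)=2\varepsilon\langle\Phi(x),A\Phi(z)\rangle/D$. Then
$$f_z(z)=2\varepsilon,\qquad\|f_z\|_k^2\le\frac{4\varepsilon^2}{\lambda D}\le1,\qquad\mathbb E_z f_z(x)^2\le\frac{4\varepsilon^2}D\ \text{ for all }x.$$
Success on $f_z$ requires $f_z(\hat x)\ge\varepsilon$. If the data come from $f=0$, Markov's inequality bounds the probability of this event, averaged over $z$, by $4/D\le1/3$.

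With budget $n$, the Kullback–Leibler divergence of the law under $0$ from the law under $f_z$ averages to at most $2n\varepsilon^2/(D\sigma^2)$. Pinsker's inequality then gives $2/3\le1/3+\sqrt{n\varepsilon^2/(D\sigma^2)}$. Since $D\ge N/4$, the claim follows. ∎

### A.1 Bounding the Spread of the Agents

Carlen et al. (2006) prove that every real $M\times M$ matrix $H$ satisfies
$$\frac{|\operatorname{perm}H|}{M!}\le\prod_i\Big(\frac1M\sum_{i'}H_{ii'}^2\Big)^{1/2}.$$
Apply this to $H_{ii'}=\kappa(y_i,y_{i'})$, where $\kappa$ is a one-agent kernel with values in $[0,1]$. The left side is the diagonal value of the symmetrised product kernel at $y$. Write $a_i=M^{-1}\sum_{i'}\kappa(y_i,y_{i'})^2$. If that diagonal value is at least $e^{-2L}$, then
$$\sum_i\log(1/a_i)\le4L,\qquad\text{and some agent }i_0\text{ has}\quad\sum_i\big(1-\kappa(y_i,y_{i_0})^2\big)\le4L.\tag{2}$$
The second statement follows from $1-a\le\log(1/a)$ by averaging over $i_0$.

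Let $g(y,y')=e^{-\|y-y'\|^2/2}$ on $(\mathbb R^d)^M$, let $\bar g$ be its symmetrisation, and put
$$m=\min\{M,\,1+L/\log M\}=O(L/\log L).$$

**Lemma A.3.** *Suppose $\bar g(y,y)\ge2e^{-b}$ with $b\le2L$. There is an agent $i_0$ with the following properties.*

*(a) $\sum_i\min\{1,\|y_i-y_{i_0}\|^2\}\le8L$.*

*(b) At most $8mL/\log^2L$ agents are farther than $\log L$ from $y_{i_0}$. We call them outliers.*

*(c) There are $j<M$ outliers, with $j(\log M-1)\le b$, such that every agent is within $O(L^{3/2})$ of one of them or of $y_{i_0}$.*

*Proof.* Part (a) follows from (2) and $1-e^{-r}\ge\frac12\min\{1,r\}$.

Part (b) is immediate if $M\le\log^2L$, and it follows from (a) if $m\ge\log^2L$. In the remaining case, $\log M>L/\log^2L$. By (a), all but $8L$ agents are within distance $1$ of $y_{i_0}$. Every outlier therefore has
$$a_i\le e^{-(\log L-1)^2}+8L/M\le e^{-(\log^2L)/2}.$$
The first inequality of (2) allows at most $8L/\log^2L$ such agents.

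For (c), join two agents whenever their distance is at most $2\sqrt L$. Let the components have sizes $n_0,\dots,n_j$. A permutation that moves some agent to another component has $g(y,\pi y)\le e^{-2L}\le e^{-b}$. Hence
$$e^{-b}\le\frac{n_0!\cdots n_j!}{M!}\le\frac{(M-j)!}{M!}\le(e/M)^j.$$
Represent the component of $i_0$ by $i_0$, and every other component by any of its members. All but $8L$ agents are adjacent or equal to $i_0$. So each agent is within $8L+1$ edges of its representative. ∎

### A.2 Bounding the Number of Symmetric Monomials

For $\alpha\in(\mathbb N_0^d)^M$, put $\psi_\alpha(z)=e^{-\|z\|^2/2}z^\alpha/\sqrt{\alpha!}$, and let $|\alpha|$ denote the total degree. For any reference configuration $u$, the functions $e^u_\alpha=\psi_\alpha(\cdot-u)$ form an orthonormal basis of the RKHS of $g$ (Steinwart et al., 2006). With $z=y-u$,
$$\bar g(y,\cdot)=\sum_\alpha\psi_\alpha(z)\,\Pi e_\alpha^u.\tag{3}$$
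The vector $\Pi e^u_\alpha$ is unchanged if we permute the indices $\alpha_i$ of agents that share a position in $u$.

The numbers $\psi_\alpha(z)^2$ form a probability distribution. Under it, the entries of $\alpha$ are independent Poisson variables whose means are the squared entries of $z$. Deleting a set of indices from (3) causes a squared error of at most its probability. By the Chernoff bound,
$$\mathbb P\big(|\alpha|>2\|z\|^2+3L\big)\le e^{-3L}.\tag{4}$$

Let $p(N)$ count the multisets of nonzero vectors in $\mathbb N_0^d$ with total degree at most $N$. Its growth is classical (Hardy & Ramanujan, 1918; Meinardus, 1954).

**Lemma A.4.** *As $N\to\infty$,*
$$\log p(N)\sim(d+1)\,\zeta(d+1)^{\frac1{d+1}}(N/d)^{\frac d{d+1}}.$$
*The same holds if every vector must have degree at most $N^{1/(d+1)}\log N$.*

*Proof.* Write $\zeta=\zeta(d+1)$ and $Z(\beta)=\prod_{a\ne0}(1-e^{-\beta|a|})^{-1}$. As $\beta\to0$, dominated convergence gives
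$$\log Z(\beta)=\sum_{r\ge1}\frac{(1-e^{-r\beta})^{-d}-1}r\sim\zeta\beta^{-d}.$$
The upper bound follows from $p(N)\le e^{\beta N}Z(\beta)$ with $\beta^{d+1}=d\zeta/N$.

For the lower bound, fix $\eta\in(0,1)$ and take $\beta^{d+1}=d\zeta/((1-\eta)N)$. Give each permitted vector $a$ an independent geometric multiplicity with ratio $e^{-\beta|a|}$. The degree cutoff is much larger than $1/\beta$. By Riemann sums, the logarithm of the normalising constant is still asymptotic to $\zeta\beta^{-d}$. Likewise, the total degree has mean asymptotic to $d\zeta\beta^{-d-1}$ and variance $O(\beta^{-d-2})$.

With probability tending to one, the total degree is thus $(1-\eta+o(1))N$. Each such multiset has probability $\exp[-(d+1+o(1))\zeta\beta^{-d}]$, which bounds their number from below. Let $\eta\to0$. ∎

### A.3 Bounding $W$ and $Q$ for the Squared Exponential Kernel

Put $y=x/\ell$. Features with $\bar g(y,y)<\delta^2$ are within $\delta$ of zero, so they need no dimensions and only one covering set. For all other points, Lemma A.3(a) gives $\sum_i\|y_i-y_{i_0}\|^2\le8dL$.

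**Dimension.** Round $y_{i_0}$ down to $M^{-1/2}\mathbb Z^d$, and let $u$ place every agent there. There are at most $2^dV$ such references. The entries of $z=y-u$ lie in $[-1,1]$, and $\|z\|^2=O(L)$.

Fix a small $\eta>0$ and choose $r_0$ with $\sum_{|a|>r_0}(a!)^{-\eta}\le\eta$. For $a\neq0$ we have $\mathbb P(\alpha_i=a)\le\|z_i\|^2/a!$. Therefore
$$\mathbb E\prod_{i:|\alpha_i|>r_0}(\alpha_i!)^{1-\eta}\le\prod_i(1+\eta\|z_i\|^2)\le e^{O(\eta L)}.$$
By Markov's inequality and (4), an error of at most $\delta$ results from keeping only the indices with
$$|\alpha|\le CL\qquad\text{and}\qquad\sum_{i:|\alpha_i|>r_0}\log\alpha_i!\le(1+O(\eta))L.$$

We count the corresponding multisets. Put $r_1=L^{1/(d+1)-\eta}$. The multiplicities of the nonzero vectors of degree at most $r_1$ can be chosen in $e^{O(r_1^d\log L)}=e^{o(\Lambda)}$ ways. For large $L$, every vector $a$ of larger degree satisfies
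$$\log a!\ge|a|\log\frac{|a|}{ed}\ge|a|\Big(\frac1{d+1}-2\eta\Big)\log L.$$
These vectors therefore have total degree at most $(1+O(\eta))(d+1)L/\log L$. Applying Lemma A.4 and letting $\eta\to0$ gives
$$W\le Ve^{(c_d+o(1))\Lambda}.$$

**Covering.** We discretise the empirical distribution of actions, as Steinberg et al. (2025) do for finite action sets. Here we do so through its moments.

Group configurations so that mean actions within a group differ by at most $\delta/\sqrt M$. This needs $O(V\delta^{-d})$ groups. The Gaussian feature map is $1$-Lipschitz, so translating one configuration to match the mean of another in its group moves its feature by at most $\delta$.

Expand (3) around the common mean. Then $\sum_iz_i=0$, $\|z\|^2\le8dL$, and the entries of $z$ lie in $[-1,1]$. By (4), truncation at degree $N=O(L)$ costs at most $\delta$ for each configuration. The power sums $P_a=\sum_iz_i^a$, for $1\le|a|\le N$, all lie in $[-8dL,8dL]$. They determine $\|z\|^2$, and they determine the remaining coefficients through
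$$\sum_{i_1,\dots,i_r\text{ distinct}}\ \prod_{q=1}^r z_{i_q}^{a_q}=\sum_{\pi\in S_r}\operatorname{sgn}(\pi)\prod_{\text{cycles }\mathcal C\text{ of }\pi}P_{\sum_{q\in\mathcal C}a_q}.$$
Here $r\le N$, and there are $p(N)=e^{O(L)}$ coefficients. The truncated feature is thus an $e^{O(L\log L)}$-Lipschitz function of $O(L^d)$ bounded numbers. Subdividing each group by a sufficiently fine grid in these numbers gives sets of diameter at most $4\delta$. Hence
$$\log Q\le\log V+O(L^{d+1}\log L).$$
Lemma A.1 now gives the upper bound of Theorem 4.1.

### A.4 Bounding $W$ and $Q$ for the Isotropic Matérn Kernel

First, $\Gamma\asymp mL$. For the upper bound, terms with $j>L/\log M$ are negative. For the lower bound, use $2\log\ell\le\log M$ and take
$$j=\min\Big\{M-1,\Big\lfloor\frac L{2(1+\nu)\log M}\Big\rfloor\Big\}.$$
The corresponding term is at least $(j+1)L/2$. We abbreviate the permitted error by $\mathcal E=\Gamma/\log L$.

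Use the feature map $\Phi(x)=\big(S\mapsto\bar g(\sqrt S\,x/\ell,\cdot)\big)$, with squared norm averaged over $S$. Outside an event of probability $\delta^2/2$, the variable $S$ lies in one of $J=O(L)$ dyadic intervals $[s,2s)$. We approximate each interval separately, with squared error at most $\delta^2/(2J)$.

Fix an interval, with probability $w$. Put $\rho=\sqrt s/\ell$, $y=\rho x$, and
$$b=\log(4Jw/\delta^2)\le L-\nu\log_+s+O(\log L)\le2L.\tag{5}$$
The diagonal value $\bar g(\sqrt S x/\ell,\sqrt S x/\ell)$ is nonincreasing in $S$. So if $\bar g(y,y)<2e^{-b}$, zero is a sufficient approximation on this interval. Otherwise Lemma A.3 applies. Let $t$ be the number of outliers, so that $t\le8L$ and $t\log L=O(\mathcal E)$.

**Number of references.** Define $u$ by rounding each outlier to $\mathbb Z^d$ and placing all other agents at the point of $M^{-1/2}\mathbb Z^d$ nearest to $y_{i_0}$. By Lemma A.3(a), $z=y-u$ has $\|z\|^2=O(L\log^2L)$.

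Up to permutation, $u$ is specified by $j$ and $t$, the common position, the $j$ positions in Lemma A.3(c), and one of $L^{O(1)}$ choices for each remaining outlier. The number $K$ of references therefore satisfies
$$\log K\le\log V+\frac d{2\nu}\max_j\big\{\nu\log_+s+2\nu j\log_+\rho\big\}+O(\mathcal E).$$
The maximum is over $j<M$ with $j(\log M-1)\le b$. These constraints imply $j=O(m)$.

If $\rho<1$, the expression in braces is at most $L+O(\log L)$, by (5) and $b>0$. If $\rho\ge1$, it equals $(j+1)\nu\log s-2\nu j\log\ell$, and (5) gives
$$\nu\log s\le L-j\log M+O(j+\log L).$$
In both cases it is at most $\Gamma+O(m^2+m\log L)=\Gamma+O(\mathcal E)$. Thus
$$K\le V\exp\big[d\Gamma/(2\nu)+O(\mathcal E)\big].$$

**Dimension per reference.** Write $\theta=S/s\in[1,2)$. Expand (3) around $\sqrt\theta u$ and truncate at degree $N=O(L\log^2L)$, obtaining
$$e^{-\theta\|z\|^2/2}\sum_{|\alpha|\le N}\frac{z^\alpha}{\sqrt{\alpha!}}\,\theta^{|\alpha|/2}\,\Pi e_\alpha^{\sqrt\theta u}.$$
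By (4), the squared error is at most $e^{-3L}$. Replace the leading exponential by its Taylor polynomial in $\theta$ of degree $\lceil L^2\rceil$. Since $\|z\|^2=O(L\log^2L)$, the relative error is at most $e^{-3L}$. The total squared error is below $2e^{-b}$ for every $\theta$, as required.

The approximation lies in the span of the maps $\theta\mapsto\theta^{q+|\alpha|/2}\Pi e_\alpha^{\sqrt\theta u}$, with $0\le q\le\lceil L^2\rceil$ and $|\alpha|\le N$. All non-outliers share a position in $u$. By Lemma A.4, this span has dimension at most
$$(L^2+2)\,p(N)\,(N+1)^{dt}\le e^{O(\mathcal E)}=:R.$$

Taking $K$ to be the largest count over the intervals, we obtain $W\le JKR$. Moreover, every feature is within $\delta$ of one of $(K+1)^J$ subspaces of dimension at most $JR$. Covering their unit balls at radius $\delta$ gives
$$\log Q\le J\log(K+1)+JR\log(3/\delta)\le\log(2V)\,e^{O(\mathcal E)}.$$
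Lemma A.1 now gives the upper bound of Theorem 4.2.

### A.5 Bounding $W$ and $Q$ for the Product Matérn Kernel

Since $\nu>1$, we have $1-\kappa_\nu(r)\asymp r^2$ for $r\le\sqrt d$. Hence $\Phi$ is $C$-Lipschitz, and $\log Q=O(M\log(M/\varepsilon))$.

**One agent.** Use the feature $\varphi(v)=e^{\mathrm i\omega\cdot v}$, with the real $L^2$ inner product, where $\omega$ is $\sqrt S$ times a standard Gaussian vector. Then $\mathbb P(\|\omega\|>r)\le Cr^{-2\nu}$. Fix $u\in[0,1]^d$ and $\vartheta\in(0,1/2]$. We claim that some subspace of dimension $O(\vartheta^{-d/\nu}\log(1/\vartheta))$ is within $\vartheta\|v-u\|$ of $\varphi(v)$ for every $v\in[0,1]^d$.

Local tensor-product Lagrange interpolation of degree $\lceil\nu\rceil$ on $h\mathbb Z^d$ approximates $e^{\mathrm i\omega\cdot v}$ within $C\min\{1,h\|\omega\|\}^{\lceil\nu\rceil+1}$. By the tail bound, its $L^2$ error is $O(h^\nu)$. For a dyadic $r\le1$, take $h=c(\vartheta r)^{1/\nu}$. This handles the shell $r/2<\|v-u\|_\infty\le r$ using $O((1+r/h)^d)=O(\vartheta^{-d/\nu})$ grid features.

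Next, fix $1<\nu'<\min\{\nu,2\}$. The first-order Taylor expansion of $\varphi$ at $u$ has error $O(\|v-u\|^{\nu'})$, because $\mathbb E\|\omega\|^{2\nu'}<\infty$. It handles all $v$ with $\|v-u\|\le c\vartheta^{1/(\nu'-1)}$. Only $O(\log(1/\vartheta))$ shells remain, which proves the claim.

Orthonormalise these subspaces for $\vartheta=1/2,1/4,\dots$, starting from $e_0=\varphi(u)$. For every $a'<2\nu/d$, the resulting basis satisfies
$$\sum_{q\ge N}\langle\varphi(v),e_q\rangle^2\le C_{a'}\|v-u\|^2N^{-a'}\qquad(N\ge1).$$
Fix a small $\eta>0$ and put $a=2\nu/d-\eta$. Summing dyadically with $a'>a$ gives a constant $q_0=q_0(\eta)\ge1$ such that
$$\sum_{q>q_0}q^a\langle\varphi(v),e_q\rangle^2\le\eta\|v-u\|^2.\tag{6}$$

**All agents.** Suppose $\bar k(x,x)\ge\delta^2$. By (2), one of $O(M^{d/2})$ grid points $u$ has $\sum_i\|x_i-u\|^2=O(L)$. Expand $\bigotimes_i\varphi(x_i)$ in the tensor basis for that $u$. The squared coefficients define independent random indices $q_1,\dots,q_M$. After symmetrisation, a basis vector depends only on their multiset.

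The expected number of nonzero indices is $O(L)$, and (6) gives $\mathbb E\prod_{i:q_i>q_0}q_i^a\le e^{O(\eta L)}$. By the Chernoff and Markov inequalities, outside an event of probability $\delta^2$, at most $CL$ indices are nonzero and
$$\prod_{i:q_i>q_0}q_i\le X:=\varepsilon^{-d/\nu-O(\eta)}.$$
The number of such multisets is at most
$$(CL+1)^{q_0}\,X^{1+\eta}\prod_{q\ge2}(1-q^{-1-\eta})^{-1},$$
and the infinite product converges. Letting $\eta\to0$ gives $W\le M^{d/2}\varepsilon^{-d/\nu-o(1)}$. Lemma A.1 now gives the upper bound of Theorem 4.3.

### A.6 Bounding $n^\star$ from Below

**All agents together.** On configurations $(v,\dots,v)$, each symmetrised kernel equals $\mathbb E\,e^{-U\|v-v'\|^2/2}$. Here $U$ is $M/\ell^2$ for the squared exponential kernel and $MS/\ell^2$ for the isotropic kernel. For the product kernel with $\ell=1$, it is a sum $S_1+\dots+S_M$ of independent copies of $S$.

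For $s\ge1/2$, take a grid of spacing $1/(100\sqrt s)$ in $[0,1]^d$. Whenever $U\ge s$, the Gaussian Gram matrix on this grid is $\succeq cI$. Indeed, its Toeplitz symbol is positive by Poisson summation, is continuous in $U/s$, and tends uniformly to one as $U/s\to\infty$. Lemma A.2 therefore gives
$$n^\star\ge c\,s^{d/2}\sigma^2/\varepsilon^2\qquad\text{whenever }\mathbb P(U\ge s)\ge C\varepsilon^2.\tag{7}$$

Taking $s=M/\ell^2$ proves the first lower bound of Theorem 4.1.

For the product kernel, $U\ge M^2/\sum_iS_i^{-1}\ge M/2$ with probability at least $1/2$, and also $U\ge S_1$. The choices $s=M/2$ and $s=c\varepsilon^{-2/\nu}$ prove the lower bound of Theorem 4.3.

For the isotropic kernel, $s=c\varepsilon^{-2/\nu}M/\ell^2$ gives
$$n^\star\ge cV\sigma^2\varepsilon^{-2}e^{dL/(2\nu)}.\tag{8}$$

**The lower bound of Theorem 4.2.** Let $j$ attain $\Gamma$. If $j=0$, use (8). Otherwise $\Gamma\ge L$ implies $(j+1)\log M\le L$, so $j\le m$. For a small constant $c$, put
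$$s=c\,(\varepsilon^{-2}M^{-j})^{1/\nu},\qquad\rho=\sqrt s/\ell.$$
Then $\Gamma=\nu\log s+2\nu j\log\rho+O(j)$. If $\rho\le L^4$, we have $\Gamma\le L+O(j\log L)$, and (8) suffices again.

Suppose $\rho>L^4$, and rescale the actions to $[0,\rho]^d$. Choose $j+1$ parallel slabs whose widths and gaps equal $\rho/(2j+2)\ge L^2$. Put $M-j$ agents at a common point of the first slab, on a grid of spacing $L^2/\sqrt{M-j}$. Put one agent in each other slab, on a grid of spacing $L^2$. Since $M-j\ge M/(j+1)$, the number $N$ of these configurations satisfies
$$Vs^{d/2}\rho^{dj}L^{-O(j)}\le N\le e^{O(L^2)}.$$
The left side is $V\exp[d\Gamma/(2\nu)-O(\mathcal E)]$.

Two distinct configurations remain at distance at least $L^2$ under every relabelling. For $S\ge s$, their symmetrised Gaussian Gram matrix therefore has off-diagonal entries at most $e^{-L^4/2}$. Its diagonal entries are at least $(M-j)!/M!\ge M^{-j}\ge e^{-L}$. By diagonal dominance, it is $\succeq\frac12M^{-j}I$.

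For $S<s$ the matrix is positive semidefinite. Averaging over $S$ shows that the Gram matrix of $\bar k$ is
$$\succeq\tfrac12\,\mathbb P(S\ge s)\,M^{-j}I\succeq16\varepsilon^2I.$$
Lemma A.2 completes the proof of Theorem 4.2.

**Optimality of $c_d$.** Let $\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues of $e^{-(v-v')^2/2}$ on $L^2[0,1]$. Truncating the Gaussian expansion at degree $r$ shows that $\lambda_r$ is at least $1/(e\,r!)$ times the least eigenvalue of the Hilbert matrix of order $r+1$. That eigenvalue is at least $e^{-O(r+1)}$ (Todd, 1954). Hence $\lambda_r\ge c^{r+1}/r!$.

Take $\ell=1$, a small $\eta>0$, and $M=\lfloor(1-\eta)(d+1)L/\log L\rfloor$. Under the uniform measure on $\mathcal X$, the integral operator of $\bar k$ is the tensor-product operator restricted to invariant functions. Every multiset $\{\alpha_1,\dots,\alpha_M\}$ of vectors in $\mathbb N_0^d$ thus contributes an eigenvalue of at least $c^{Md+|\alpha|}/\alpha!$.

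Consider the multisets with $|\alpha|\le M$ and $|\alpha_i|\le M^{1/(d+1)}\log M$ for all $i$. Their eigenvalues are at least $e^{-(1-\eta+o(1))L}\ge16\varepsilon^2$. A multiset of nonzero vectors with total degree at most $M$ has at most $M$ members, so it can be padded with zeros. By Lemma A.4, there are therefore at least $e^{(c_d-O(\eta)-o(1))\Lambda}$ such eigenvalues.

Here $V=e^{o(\Lambda)}$. Applying Lemma A.2 and letting $\eta\to0$ completes the proof of Theorem 4.1.

**Without invariance.** For the comparison in Table 1, take $e^{cM}$ vertices of $\mathcal X$ that pairwise differ in at least $M/4$ agents. For small $c$ and large $M$, diagonal dominance makes their Gram matrix $\succeq\frac12I$ under $k_{\rm SE}$ and $k_{\rm prod}$. Conditioning on $S\ge1$ makes it $\succeq cI$ under $k_{\rm iso}$. The proof of Lemma A.2 does not use invariance, so it gives the bound $e^{\Omega(M)}$. ∎
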